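# Nonlinear ICA of Temporally Dependent Sources Can Fail When One Variable Is Left Out

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear independent component analysis (ICA) of non-Gaussian sources, it is enough to make the outputs independent in pairs. The identifiability theory for nonlinear mixtures of $n$ stationary sources asks for much more: the $2n$ output variables at two time points must form $n$ mutually independent pairs. We show that, in general, none of these variables can be left out. For two-state hidden Markov sources with positive analytic emission densities whose ratio has non-vanishing derivative, which the existing theory does identify, we construct a smooth invertible demixing function that recovers no source, although any $2n-1$ of the $2n$ variables are independent. For all finite-state hidden Markov sources with positive analytic emission densities, we construct a smooth spurious solution in which any $n-1$ output processes are exactly independent, over all lags. For arbitrary sources with a joint density at adjacent time points, we obtain such a solution for a single lag, with a demixing function that is only measurable and almost everywhere invertible. The main tool replaces a noisy channel by a measure-preserving diffeomorphism without changing the $(n-1)$-dimensional marginals of finitely many analytic densities.

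## 1 INTRODUCTION

Nonlinear ICA tries to recover independent sources from an unknown invertible transformation of them. Without temporal structure this is impossible (Hyvärinen and Pajunen, 1999). Hyvärinen and Morioka (2017) showed that suitable temporal dependencies restore identifiability, and that permutation-contrastive learning (PCL) then finds the sources. Their conditions were refined and extended by Hälvä et al. (2021) and Schell and Oberhauser (2023).

These theorems use the *mutual* independence of all the sources over at least two time points. Linear theory needs far less. If at most one source is Gaussian, pairwise independence of the outputs implies separation (Comon, 1994). For sources with distinct autocorrelations, vanishing cross-covariances are enough (Belouchrani et al., 1997). This economy is of great practical value, since pairwise criteria involve only low-dimensional statistics.

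It is natural to hope for the same in the nonlinear case. Harmeling et al. (2003) decorrelate nonlinear features over many lags. Hosseini and Jutten (2003) showed that lagged statistics rule out some known spurious solutions, whereas Blaschke et al. (2007) found lagged second moments to be a weak measure of independence in experiments. Hyvärinen and Morioka (2017) note that their theorem needs independence where earlier algorithms use decorrelation. Between these two requirements lies a whole range of criteria, and to our knowledge it was not known how far down this range the theorem remains true.

Here, we show that the theorem is already at the limit. Its independence assumption cannot be weakened to $(n-1)$-wise independence, even if all its other assumptions are kept and all lags are used. Moreover, there are spurious solutions in which any $2n-1$ of the $2n$ variables in a window are exactly independent.

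The classical counterexamples control only the distribution at one time point, and temporal structure was introduced to defeat them. Ours control the joint distribution across time as well. They are smooth for hidden Markov sources with analytic emission densities. If measurable functions are allowed and a single lag is used, $(n-1)$-wise independence fails for every source model with a density.

## 2 MODEL DEFINITION

### 2.1 Mixing Model

Let $n\ge2$, and let $s_1(t),\dots,s_n(t)$ be mutually independent stationary processes. We observe $\mathbf x(t)$ and compute outputs $\mathbf z(t)$:
$$\mathbf x(t)=\mathbf f(\mathbf s(t)),\qquad \mathbf z(t)=\mathbf h(\mathbf x(t)).\tag{1}$$
Here $\mathbf f$ is any diffeomorphism of $\mathbb R^n$. "Smooth" and "diffeomorphism" always refer to $C^\infty$. We denote by $\mu=\mu_1\otimes\dots\otimes\mu_n$ the law of $\mathbf s(t)$, by $P_i$ the distribution function of $s_i(t)$, and by $\mathbf z_{-j}$ the vector $\mathbf z$ without its $j$-th entry.

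### 2.2 Partial Independence

**Definition 1** *A **selection** is a finite set $\mathcal S$ of pairs $(i,t)$. A time point $t$ is **complete** if $(i,t)\in\mathcal S$ for all $i$. The outputs are **independent on** $\mathcal S$ if the $n$ vectors $(z_i(t):(i,t)\in\mathcal S)$, $i=1,\dots,n$, are mutually independent.*

PCL uses two complete time points. Independence on all selections with no complete time point implies that any $n-1$ output processes are mutually independent. If $\mathbf z(t)$ also has law $\mu$, then square-integrable functions of two different outputs are uncorrelated at every lag, including zero.

We will call a solution spurious in the following strong sense.

**Definition 2** *The outputs **$\varepsilon$-hide** the sources if, for all $i$ and $j$,*
$$\operatorname{Var}E[P_i(s_i(t))\mid \mathbf z_{-j}(t)]\le\varepsilon\operatorname{Var}P_i(s_i(t)).$$

If some output were an invertible function of a source, this would fail for every $\varepsilon<1$.

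### 2.3 Hidden Markov Sources

**Definition 3** *An **analytic hidden Markov source** is driven by a stationary finite-state Markov chain $a(t)$. Given the chain, the $s(t)$ are independent with densities $p_{a(t)}$, where each $p_a$ is positive and real-analytic on $\mathbb R$. The source is **binary** if the chain has two states, its lag-one correlation $\lambda$ satisfies $0<|\lambda|<1$, and the ratio of the two densities has a nowhere vanishing derivative.*

**Example** Let $s(t)=a(t)+e(t)$, where $e$ is Gaussian white noise and $a(t)=\pm1$ changes sign with probability $1/4$ at each step. This source is binary.

Binary sources are stationary and ergodic. They are also uniformly dependent and not quasi-Gaussian in the sense of Hyvärinen and Morioka (2017), even locally. That is, the cross-derivative of the log-density of $(s(t),s(t-1))$ never vanishes, and it factorizes on no open set. For such sources, a diffeomorphism whose outputs are independent on two adjacent complete time points does separate the sources. These facts are checked in the Supplementary Material; see also Theorems 2 and 4 of Hälvä et al. (2021).

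## 3 HIDING SOURCES BY INVERTIBLE FUNCTIONS

### 3.1 Replacing Noise by a Diffeomorphism

Suppose we pass each source through its own very noisy channel. The outputs are independent processes, and they say almost nothing about the sources. Of course, this operation is random and loses information. Our idea is to imitate it by a deterministic invertible function, so accurately that the difference is visible only in all $n$ outputs together.

**Definition 4** *A **channel** is a continuous function $\pi(\mathbf u,\mathbf s)\ge0$ which integrates to one against $\mu$ in either argument, satisfies $\pi(\mathbf u,\mathbf u)>0$, and is proper: on the set $\{\pi>0\}$, whenever one argument stays bounded, so does the other.*

We write $(\pi\Phi)(\mathbf u)=\int\pi(\mathbf u,\mathbf s)\Phi(\mathbf s)\,\mu(d\mathbf s)$, and $I_jF=\int F\,\mu_j(du_j)$ for integration over the $j$-th coordinate. All proofs are in the Supplementary Material.

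**Proposition 1** *Assume that*

1. *$n\ge2$, and each $\mu_j$ has a smooth positive density on $\mathbb R$.*
2. *$\Phi:\mathbb R^n\to\mathbb R^r$ is bounded and real-analytic.*
3. *$\pi$ is a channel.*

*Then there is a $\mu$-preserving diffeomorphism $\mathbf g$ of $\mathbb R^n$ such that, at every point,*
$$I_j(\Phi\circ\mathbf g)=I_j(\pi\Phi),\qquad j=1,\dots,n.\tag{2}$$

Removing randomization while keeping finitely many expectations goes back to Dvoretzky et al. (1951). Gutmann et al. (1991) found measurable sets with prescribed $(n-1)$-dimensional marginals. Approximation by volume-preserving diffeomorphisms through permutations of cubes is also known (Brenier and Gangbo, 2003), and we borrow that technique. The contribution of Proposition 1 is that a single diffeomorphism satisfies the whole continuum of constraints (2) exactly.

### 3.2 Smooth Solutions: Hidden Markov Case

**Theorem 1** *Assume that the sources are independent analytic hidden Markov sources, and let $\varepsilon>0$. Then there is a diffeomorphism $\mathbf h$ such that*

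1. *$\mathbf z(t)$ has law $\mu$; in particular, its $n$ entries are independent.*
2. *The outputs are independent on every selection with no complete time point.*
3. *The outputs $\varepsilon$-hide the sources.*

The same $\mathbf h$ works for all selections, however long, and the omitted output may change from one time point to the next. For binary sources we can also prescribe the law of the outputs.

**Theorem 2** *Assume in addition that the sources are binary. Then there is $\kappa_0\in(0,1)$ such that, for every $\kappa\in[0,\kappa_0]$, the function $\mathbf h$ in Theorem 1 can be chosen with the following properties.*

1. *Each $z_i$ has the law obtained from $s_i$ by replacing the emission densities $p_a$ by $\kappa p_a+(1-\kappa)p$, where $p$ is the density of $s_i(t)$.*
2. *If $\kappa=0$, then on every selection with at most one complete time point, all the selected scalar variables are mutually independent.*

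Taking $\kappa=0$, any $2n-1$ entries of $(\mathbf z(t),\mathbf z(t-1))$ are independent. For binary sources, $2n$ is therefore exactly the smallest size of selections on which independence forces separation. Taking $\kappa>0$ gives the following.

**Corollary 1** *Let $n\ge2$. Consider the model of Theorem 1 of Hyvärinen and Morioka (2017), with mutual independence weakened to the requirements that any $n-1$ sources are independent processes and that all $n$ are independent at each time point. This model is not identifiable.*

*Proof:* Take binary sources, $\varepsilon<1$ and $\kappa>0$. Each $z_i$ is again a binary source. Thus $\mathbf x=\mathbf f(\mathbf s)$ and $\mathbf x=\mathbf h^{-1}(\mathbf z)$ both satisfy all the assumptions, but no $z_i$ is an invertible function of any $s_j$. ∎

The two explanations produce the same data, so no algorithm can be consistent in the weakened model.

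### 3.3 Measurable Solutions: General Case

The preceding results use the finiteness of the hidden state space. One might hope that richer dependencies, such as those of autoregressive processes, supply the missing constraints. For a single lag and measurable demixing functions, they never do.

**Theorem 3** *Assume that the sources are independent and stationary, and that each $(s_i(t),s_i(t-1))$ has a density. Then there is a Borel function $\mathbf h$, one-to-one on a set of probability one, such that*

1. *$\mathbf z(t)$ has law $\mu$.*
2. *The outputs are independent on every selection within the time points $t-1,t$ in which neither is complete.*
3. *The outputs $0$-hide the sources.*

For two uniformly distributed sources, properties 1 and 2 alone are achieved by $(s_1,\ s_1+s_2\bmod1)$, which however reveals $s_1$. For $n\ge3$, a selection can contain several outputs at both time points, and the constraints are much stronger.

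Unlike Theorem 2, this universal statement cannot be extended to one complete time point.

**Proposition 2** *Assume that*

1. *The sources are independent standardized Gaussian AR(1) processes with coefficients $\rho_i\in(0,1)$, whose logarithms are linearly independent over the rationals.*
2. *$\mathbf h$ is Borel and one-to-one on a set of probability one, and no output is almost surely constant.*
3. *For each $i$, the outputs are independent on the selection consisting of $\mathbf z(t)$ and $z_i(t-1)$.*

*Then, up to order and null sets, each output is an invertible function of one source.*

For these sources, $n$ well-chosen selections of $n+1$ variables force separation. All the selections in Theorem 3 together do not, although they have up to $2n-2$ variables.

### 3.4 Case of Long Windows

For general sources, smoothness and many lags can both be retained at the cost of an arbitrarily small error.

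**Theorem 4** *Assume that the sources are independent and stationary, each $\mu_i$ has a smooth positive density, and $(\mathbf s(1),\dots,\mathbf s(T))$ has a density. For every $\varepsilon>0$ there is a diffeomorphism $\mathbf h$ such that $\mathbf z(t)$ has law $\mu$, the outputs $\varepsilon$-hide the sources, and the following holds. On every selection within the times $1,\dots,T$ with at most one complete time point, the joint law is within $\varepsilon$ in total variation of the product of its one-dimensional marginals.*

## 4 DISCUSSION

We asked how much independence is needed to separate nonlinear mixtures of stationary sources. The answer depends on the number of complete time points examined. Two are enough under the known conditions. One is enough for some sources, but fails for all binary sources. With none, separation fails for all analytic hidden Markov sources and, for one lag and measurable functions, for all sources with a density.

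The results concern criteria based on independence alone. Methods that also maximize slowness (Sprekeler et al., 2014), or that restrict the function class, can succeed with pairwise statistics. Our results show that a general guarantee for such methods must rely on those extra ingredients.

We give no bounds on the derivatives of the spurious diffeomorphisms. We also do not know whether exact smooth solutions exist for autoregressive sources, or whether Theorem 3 extends to longer windows. Finally, the outputs in Theorem 2 with $\kappa=0$ are white noise, so it remains open whether one complete time point suffices when the outputs are required to be uniformly dependent.

---

# Supplementary Material

## Analysis of Binary Sources

Code the two states so that $a(t)$ has mean zero and variance one. Then $p_a=p\,(1+a\varphi)$, where $\varphi$ is bounded, analytic, and has mean zero under $p$. It is a non-constant Möbius function of the ratio of the two densities, so $\varphi'$ never vanishes. The chain is irreducible and aperiodic, so the source is mixing.

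The density of $(s(t),s(t-1))$ is $p(u)p(v)(1+\lambda\varphi(u)\varphi(v))$. The cross-derivative of its logarithm is
$$q(u,v)=\frac{\lambda\varphi'(u)\varphi'(v)}{(1+\lambda\varphi(u)\varphi(v))^2}\neq0 .$$
Since $\partial_u\partial_v\log|q|=-2q\ne0$, it factorizes on no open set.

Suppose the outputs of a diffeomorphism are independent on two adjacent complete time points. The log-ratio of the joint density to the product of the two marginals is then additive over the outputs, which is Eq. (29) of Hyvärinen and Morioka (2017). Their eigenvalue argument gives separation whenever $q(u,u)q(v,v)/q(u,v)^2$ is non-constant in $v$ for every $u$. Here this ratio equals one only at $v=u$.

## Proof of Proposition 1

Equation (2) is linear in $\Phi$ and holds for constants. We may thus assume that $1,\Phi_1,\dots,\Phi_r$ are linearly independent. By analyticity, they are then linearly independent on every ball. Put $M=\pi\Phi$, which is bounded and continuous.

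A *shell* means a bounded open ball or spherical annulus centred at the origin. It is connected because $n\ge2$. A *coupling* of two measures of equal mass is a joint measure with these marginals. We use two lemmas, proven below.

**Lemma 1** *Let $A$ be a shell and $\gamma$ a coupling of $\mu|_A$ with itself. There is a sequence of $\mu$-preserving diffeomorphisms $\sigma$, each equal to the identity outside a compact subset of $A$, along which:*

*(a) The image of $\mu|_A$ under $\mathbf u\mapsto(\mathbf u,\sigma(\mathbf u))$ converges weakly to $\gamma$.*

*(b) If $\Psi$ and $F$ are uniformly continuous on $A$ and $F(\mathbf u)=E_\gamma[\Psi(\mathbf v)\mid\mathbf u]$, then $\sup|I_j(1_A(\Psi\circ\sigma-F))|\to0$ for all $j$.*

**Lemma 2** *Let $A$ be a shell and $\theta(\mathbf s)=\int_A\pi(\mathbf u,\mathbf s)\mu(d\mathbf u)$. There are $\delta>0$ and a weak neighbourhood $\mathcal N$ of $\theta\mu$ with the following property. Suppose*
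$$\mu(D)=\mu(A),\quad\mu|_D\in\mathcal N,\quad\sup_A|F-M|\le\delta,\quad\int_AF\,d\mu=\int_D\Phi\,d\mu.$$
*Then some coupling of $\mu|_A$ and $\mu|_D$ has $E[\Phi(\mathbf s)\mid\mathbf u]=F(\mathbf u)$.*

We build $\mathbf g$ shell by shell, cancelling the error made so far in the next shell.

**Choice of shells.** Let $C_l$ be the closed ball of radius $R_l$, and $\theta_l(\mathbf s)=\int_{C_l}\pi(\mathbf u,\mathbf s)\mu(d\mathbf u)$. By properness we can choose $1=r_0<R_1<r_1<R_2<\cdots$ so that
$$\theta_l=1\text{ on }\{|\mathbf s|\le r_{l-1}\},\qquad\theta_l=0\text{ on }\{|\mathbf s|\ge r_l\},\qquad R_{l+1}>\sqrt n\,(R_l+1).$$
Let $A_l$ be the interior of $C_l\setminus C_{l-1}$, with $C_0=\emptyset$ and $\theta_0=0$. Lemma 2 gives numbers $\delta_l$ and neighbourhoods $\mathcal N_l$ of $(\theta_l-\theta_{l-1})\mu$.

**Moving an error outwards.** Fix $l$. Let $b_j$ be a continuous probability density with respect to $\mu_j$, supported in $(R_l,R_l+1)$, and put $T_jE=b_j(u_j)I_jE$. The $T_j$ commute, and $I_jT_j=I_j$. If $E$ is $1_{C_l}$ times a continuous function, define
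$$\tilde E=E-\prod_j(1-T_j)E=\sum_{S\ne\emptyset}(-1)^{|S|+1}\prod_{j\in S}T_jE .$$
A line meets a sphere in at most two points, so each $I_jE$ is continuous, and hence so is $\tilde E$. In the term indexed by $S$, the coordinates in $S$ lie in $(R_l,R_l+1)$ and the others in $[-R_l,R_l]$. Thus $\tilde E$ vanishes outside $A_{l+1}$. Moreover,
$$I_j\tilde E=I_jE,\qquad\sup|\tilde E|\le L_l\max_j\sup|I_jE|,\tag{3}$$
where $L_l$ does not depend on $E$. Fix positive numbers $\varepsilon_l\to0$ with $L_l\varepsilon_l\le\delta_{l+1}/2$.

**A preliminary diffeomorphism.** On $Z_l=\{r_{l-1}<|\mathbf s|<r_l\}$ we have $\int_{Z_l}\theta_l\,d\mu=\mu(C_l\cap Z_l)$. Hence some coupling of $\mu|_{Z_l}$ with itself sends $C_l\cap Z_l$ to $\theta_l\mu|_{Z_l}$, and the rest to $(1-\theta_l)\mu|_{Z_l}$. Apply Lemma 1(a) on each of the disjoint sets $Z_l$. Together, the resulting maps form a $\mu$-preserving diffeomorphism $\mathbf g_0$ for which each $\mu|_{\mathbf g_0(C_l)}$ is as close to $\theta_l\mu$ as we wish.

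Since $\int\theta_l\Phi\,d\mu=\int_{C_l}M\,d\mu$, we can arrange that $\mu|_{\mathbf g_0(A_l)}\in\mathcal N_l$ and that
$$c_l:=\frac1{\mu(A_l)}\int_{C_l}(\Phi\circ\mathbf g_0-M)\,d\mu\quad\text{satisfies}\quad|c_l|\le\tfrac12\min(\delta_l,\varepsilon_l).$$
Only finitely many requirements fall on each $Z_l$.

**Induction.** We set $\mathbf g=\mathbf g_0\circ\sigma_l$ on $A_l$, where $\sigma_l$ preserves $\mu$ and has compact support in $A_l$, and $\mathbf g=\mathbf g_0$ on the separating spheres. Any such $\mathbf g$ is a $\mu$-preserving diffeomorphism of $\mathbb R^n$. Put $E_l=1_{C_l}(\Phi\circ\mathbf g-M)$ and $E_0=\tilde E_0=0$. We choose the $\sigma_l$ so that
$$\sup|I_jE_l|\le\varepsilon_l\quad\text{for all }j.\tag{4}$$

Given $\sigma_1,\dots,\sigma_{l-1}$, define $F_l=M-\tilde E_{l-1}+c_l$ on $A_l$. By (3) and (4), $\sup|F_l-M|\le\delta_l$. The earlier maps preserve $\mu|_{C_{l-1}}$, so
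$$\int\tilde E_{l-1}\,d\mu=\int E_{l-1}\,d\mu=\int_{C_{l-1}}(\Phi\circ\mathbf g_0-M)\,d\mu .$$
Therefore $\int_{A_l}F_l\,d\mu=\int_{\mathbf g_0(A_l)}\Phi\,d\mu$, and Lemma 2 applies with $D=\mathbf g_0(A_l)$. Pull its coupling back by $\mathbf g_0$, and apply Lemma 1(b) with $\Psi=\Phi\circ\mathbf g_0$. This gives $\sigma_l$ with $\sup|I_j(1_{A_l}(\Phi\circ\mathbf g-F_l))|\le\varepsilon_l/2$. Off the spheres,
$$E_l=(E_{l-1}-\tilde E_{l-1})+1_{A_l}(\Phi\circ\mathbf g-F_l)+c_l1_{A_l}.$$
The first term is annihilated by every $I_j$, so (4) follows. Letting $l\to\infty$ in (4) gives (2) by bounded convergence. ∎

## Proof of Lemma 1

Apply the distribution function of $\mu_j$ to the $j$-th coordinate, for each $j$. This turns $\mu$ into volume on the unit cube, and preserves axis-parallel lines and the intervals on them. Below, "line" means axis-parallel line. Fix an orthonormal frame none of whose vectors is orthogonal to a coordinate axis. All grids will be aligned with this frame. Fix $\eta>0$, and let the *core* of a cube be the concentric cube with side reduced by the factor $1-\eta$.

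**Permuting cubes.** Two grid cubes sharing a face form a box. Map its interior onto $\mathbb R^n$ by Gaussian quantile functions along the frame, so that volume becomes a multiple of Gaussian measure. There, rotate each point in the plane of the long axis and one other axis, by an angle depending smoothly on its norm. Take a half turn on a large ball and no rotation outside a larger ball. Such radius-dependent rotations preserve Gaussian measure (cf. Hyvärinen and Pajunen, 1999).

Pulled back, this is a volume-preserving diffeomorphism, compactly supported in the box, which exchanges the two cores. Composing such maps realizes on the cores any permutation of a finite face-connected family of cubes.

**Choosing the permutation.** Take a grid of open cubes of diameter at most $\eta$, and call their non-empty intersections with $A$ *cells*. For cells $c,c'$ put $\gamma_{cc'}=\gamma(c\times c')/|c|$.

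Choose a smaller shell $A'$, with closure in $A$, such that $|c\cap A'|>(1-\eta)|c|$ for every cell, and every line meets $A\setminus A'$ in length at most $\eta$. This is possible because thin spherical annuli have uniformly short intersections with lines. Choose non-negative integers $L_{cc'}$ and $L\ge1$ with
$$L_{cc'}\le(1-\eta)L\gamma_{cc'},\qquad\sum_{c'}L_{cc'}\ge(1-2\eta)L .$$

Subdivide the grid into fine cubes of side $\tau$, and keep those whose interiors meet $A'$. For small $\tau$ they lie in $A$. They are face-connected, since removing faces of codimension two does not disconnect $A'$.

For each $c$, assign disjoint sets of $L_{cc'}$ residues modulo $L$ to the cells $c'$. Label a kept cube in $c$ by the cell, if any, to which the residue of its first grid index is assigned. As $\tau\to0$, the volume labelled $c'$ has upper limit at most $(1-\eta)\sum_c|c|\gamma_{cc'}=(1-\eta)|c'|$. The kept cubes in $c'$ have volume at least $|c'\cap A'|$, which is larger. So for small $\tau$, some permutation sends every labelled cube into the cell of its label. Let $\sigma$ realize it on the cores.

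**Estimate along lines.** A line $\ell$ meets a cell in at most two intervals, and along it every frame coordinate is affine with non-zero slope. Up to errors vanishing uniformly as $\tau\to0$, a fraction $L_{cc'}/L$ of $\ell\cap c$ therefore has a residue assigned to $c'$, and a fraction at most $n\eta$ lies outside the cores. The points that are unlabelled, outside the cores, or outside $A'$ have total length at most $(n+3)\eta+o(1)$. All other points are sent to the cell of their label. For small $\tau$, every line thus satisfies
$$\sum_{c,c'}\Big|\,|\{\mathbf u\in\ell\cap c:\sigma(\mathbf u)\in c'\}|-\gamma_{cc'}|\ell\cap c|\,\Big|\le(2n+7)\eta.\tag{5}$$

Now let $\eta\to0$. Integrating (5) over parallel lines gives (a). For (b), pick a point $\mathbf v_{c'}$ in each cell. By uniform continuity, $\sum_{c'}\gamma_{cc'}\Psi(\mathbf v_{c'})$ is uniformly close to the average of $F$ over $c$, and hence to $F$ on $c$. Together with (5), this gives (b). ∎

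## Proof of Lemma 2

Cover $\bar A$ by finitely many open balls $B_b$, each meeting $A$, with $\pi\ge\eta>0$ on every $B_b\times B_b$. Then $\theta>0$ on these balls.

Every bounded $W$ on $A$ with integral zero can be written as $\sum_bW_b$, where $W_b$ vanishes outside $B_b\cap A$, has integral zero, and satisfies $\sup|W_b|\le C\sup|W|$ for a fixed $C$. To see this, split $W$ among the sets $B_b\cap A$ and pass the surplus integrals along a spanning tree of their intersection graph. That graph is connected because $A$ is.

As $\mu|_D\to\theta\mu$ weakly, we can couple $\mathbf s\sim\theta\mu$ with $\mathbf s'\sim\mu|_D$ so that $\mathbf s'-\mathbf s\to0$ in measure. Put $\Phi'(\mathbf s)=E[\Phi(\mathbf s')\mid\mathbf s]$ on $\{\theta>0\}$. These functions are uniformly bounded and converge to $\Phi$ in $L^1(\mu|_{\{\theta>0\}})$. For $\mathbf u\in A$, the functions $\pi(\mathbf u,\cdot)$ are uniformly bounded and vanish where $\theta=0$. Hence $M'=\pi\Phi'$ converges to $M$ uniformly on $A$.

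Let $\bar\Phi'_b$ be the average of $\Phi'$ on $B_b$, and define
$$\Sigma_b=\int_{B_b}(\Phi'-\bar\Phi'_b)(\Phi'-\bar\Phi'_b)^Td\mu,\qquad\Psi_b=1_{B_b}\Sigma_b^{-1}(\Phi'-\bar\Phi'_b).$$
By linear independence on $B_b$, the matrix $\Sigma_b$ has an invertible limit. For a small $\mathcal N$, the $\Psi_b$ are thus defined and uniformly bounded. They satisfy $\int\Psi_b\,d\mu=0$ and $\int\Phi'\Psi_b^T\,d\mu=\mathbf I$.

The function $W=F-M'$ has integral zero on $A$, because $\int_AM'\,d\mu=\int\theta\Phi'\,d\mu=\int_D\Phi\,d\mu$. For small $\delta$ and $\mathcal N$, the function
$$\pi(\mathbf u,\mathbf s)+\sum_bW_b(\mathbf u)^T\Psi_b(\mathbf s),\qquad\mathbf u\in A,$$
is non-negative. It is the density of a coupling of $\mu|_A$ and $\theta\mu$, under which $E[\Phi'(\mathbf s)\mid\mathbf u]=M'+W=F$. Drawing $\mathbf s'$ given $\mathbf s$ gives the required coupling. ∎

## Proof of Theorem 1

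Consider first one coordinate. Take a compact interval $J$ with $\mu_i(J)\ge1-\eta$. Take a locally finite partition of unity by non-zero, continuous, compactly supported functions $\chi_k\ge0$, with $\chi_0=1$ on $J$. Then
$$\pi_i(u,s)=\sum_k\frac{\chi_k(u)\chi_k(s)}{\int\chi_k\,d\mu_i}$$
is a channel for $\mu_i$. Since $\pi_i\ge1$ on $J\times J$, we have $\|\pi_i-1\|_1\le4\eta$. The product $\pi=\prod_i\pi_i$ is a channel with $\|\pi-1\|_1\le4n\eta$.

Discard states of probability zero, and let $\phi_{i,a}$ be the density, with respect to $\mu_i$, of the emission of source $i$ in state $a$. It is analytic, and bounded by the reciprocal of the probability of $a$. Let $\Phi$ consist of all products $\prod_i\phi_{i,a_i}(s_i)$, together with the functions $\xi_i=P_i(s_i)-\frac12$. Take $\mathbf g$ from Proposition 1 and put $\mathbf h=\mathbf g^{-1}\circ\mathbf f^{-1}$. Then $\mathbf z(t)=\mathbf g^{-1}(\mathbf s(t))$ has law $\mu$.

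Given all the hidden chains, the vectors $\mathbf z(t)$ are independent over time, with $\mu$-densities $(\prod_i\phi_{i,a_i(t)})\circ\mathbf g$. By (2), the conditional density of $\mathbf z_{-j}(t)$ is
$$\prod_{i\ne j}(\pi_i\phi_{i,a_i(t)})(u_i).\tag{6}$$
On a selection with no complete time point, the conditional density is thus a product over $i$, whose $i$-th factor involves only output $i$ and chain $i$. The chains are independent, so averaging over them preserves the product form.

Finally, (2) gives $E[\xi_i\mid\mathbf z_{-j}]=I_j(\pi\xi_i)$. Since $\xi_i$ has mean zero and $|\xi_i|\le\frac12$, the variance of this function is at most $\int(\pi\xi_i)^2d\mu\le\frac14\|\pi-1\|_1$. For small $\eta$ this is below $\varepsilon/12=\varepsilon\operatorname{Var}\xi_i$. ∎

## Proof of Theorem 2

We only change the channels $\pi_i$. Drop the index $i$, and write $\phi_a=1+a\varphi$ as above. The function $\varphi$ is strictly monotone with mean zero. Take $J$ to contain its zero in the interior.

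Given any compact interval containing $J$, there is a trapezoidal function $0\le\omega\le1$ of compact support which equals one on that interval and has $\int\omega\varphi\,d\mu=0$. Indeed, extending the plateau far to the left or far to the right gives integrals of opposite signs, so continuity applies. Choose such functions $\omega_0,\omega_1,\dots$ successively, with $\omega_k=1$ on $[-k,k]$ and on the support of $\omega_{k-1}$. Put $\chi_0=\omega_0$ and $\chi_k=\omega_k-\omega_{k-1}$, so that $\int\chi_k\varphi\,d\mu=0$. Define
$$\pi(u,s)=\sum_k\chi_k(u)\chi_k(s)\left[\frac1{\int\chi_k\,d\mu}+\kappa\,\frac{\varphi(u)\varphi(s)}{\int\chi_k\varphi^2\,d\mu}\right].$$

The function $|\varphi|$ is bounded, and bounded away from zero outside $J$. So for $\kappa$ below some $\kappa_0>0$, the $k$-th bracket is at least $(1-\eta)/\int\chi_k\,d\mu$, for all $k$. Thus $\pi$ is a channel with $\|\pi-1\|_1\le6\eta$, and the proof of Theorem 1 applies.

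Moreover, $\pi\varphi=\kappa\varphi$. The factors in (6) are therefore $1+\kappa a_i(t)\varphi_i(u_i)$, which proves the first claim.

If $\kappa=0$, then (6) is identically one. The variables selected at incomplete time points are then mutually independent, and jointly independent of the chains and of $\mathbf z(t_0)$ at any other time $t_0$. Since $\mathbf z(t_0)$ has law $\mu$, the second claim follows. ∎

## Proof of Theorem 3

We apply Baire's theorem in a space of couplings, in the manner of Burton and Rothstein (1977).

Applying the $P_i$, which are invertible almost surely, we may assume that $\mu$ is uniform on $[0,1]^n$. For bounded functions put
$$\beta(v,v')=E[v(\mathbf s(t))\,v'(\mathbf s(t-1))],$$
and let $\beta_i$ be the same form for source $i$ alone. On product functions, $\beta$ is the product of the $\beta_i$. Write $v\perp v'$ if $\beta(v,v')=\beta(v',v)=0$.

A *linear condition* on $v$ is an equation $\int vw=0$ with $w$ integrable. For fixed $v'$, the relation $v\perp v'$ consists of two linear conditions. The density of $(\mathbf s(t),\mathbf s(t-1))$ can be approximated in $L^1$ by finite sums of products. Hence $\beta$ is jointly weak-* continuous on bounded subsets of $L^\infty$. For the same reason, given $\tau>0$, finitely many linear conditions force $|\beta(v,v)|\le\tau$ for all $|v|\le1$.

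**The space of couplings.** Consider the laws of $(\mathbf s,\mathbf u)$ with both marginals uniform. They form a compact metrizable space in the weak topology. Let $w_\alpha$, $\alpha\in\mathbb N_0^n$, be the product Walsh basis. Those $w_\alpha$ with all $\alpha_i<2^\ell$ span the functions constant on dyadic cubes of side $2^{-\ell}$. Put $m_\alpha(\mathbf s)=E[w_\alpha(\mathbf u)\mid\mathbf s]$, and let $\mathcal P$ be the set of non-zero $\alpha$ with at least one zero entry. Note that $\int m_\alpha=0$ for $\alpha\neq0$.

Call a coupling *good* if there are numbers $\lambda_i(k)\ge0$, with $\lambda_i(0)=1$, such that for all $\alpha,\alpha'\in\mathcal P$ and all $j$,
$$\beta(m_\alpha,m_{\alpha'})=\delta_{\alpha\alpha'}\prod_i\lambda_i(\alpha_i),\qquad\int m_\alpha(\mathbf s)\,s_j\,d\mathbf s=0.\tag{7}$$
Since the marginals are fixed, $m_\alpha$ depends weak-* continuously on the coupling. Each $\lambda_i(k)$ with $k\ge1$ is one of the left-hand sides in (7). So the good couplings form a closed set.

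Call a coupling *simple* if, for some $\ell$, it has the following form. Given $\mathbf s$, the vector $\mathbf u$ falls in the dyadic cube $c$ of side $2^{-\ell}$ with probability $p_c(\mathbf s)>0$, and is uniform there. Each $p_c$ is constant on the *cells* of a product of finite measurable partitions of the axes.

Let $\mathcal Z$ be the closure of the set of good simple couplings. It is compact, and it contains the independent coupling. The functionals
$$D_1=E|\mathbf s-E[\mathbf s\mid\mathbf u]|^2,\qquad D_2=E|\mathbf u-E[\mathbf u\mid\mathbf s]|^2$$
are upper semicontinuous, being infima of prediction errors over continuous predictors. We show below that the open sets $\{D_1<\varepsilon\}$ and $\{D_2<\varepsilon\}$ are dense in $\mathcal Z$ for every $\varepsilon>0$. Baire's theorem then gives a good coupling with $D_1=D_2=0$. Thus $\mathbf u=\mathbf k(\mathbf s)$, where $\mathbf k$ preserves $\mu$ and is invertible almost everywhere.

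For $\mathbf z(t)=\mathbf k(\mathbf s(t))$, the first equation in (7) says that the Walsh coefficients of $(\mathbf z_{-j}(t),\mathbf z_{-j'}(t-1))$ factorize over the outputs. This is property 2. The second equation gives property 3.

To prove density, start from a good simple coupling. By refining its description, we may take $\ell$ arbitrarily large and the cells arbitrarily small. A modification that changes the masses of the sets cell $\times$ cube sufficiently little is then weakly close to the original.

**Making $D_1$ small.** We use additive secret sharing (Karnin et al., 1983). First draw $c$ given $\mathbf s$ as before. For each $c$, split $[0,1]$ into intervals whose lengths are the conditional probabilities of the cells given $c$. Draw $v$ uniformly from the interval of the cell containing $\mathbf s$, and put $y=\lfloor Nv\rfloor$, where $N$ is a power of two. Then $y$ is uniform and independent of $c$, and $(c,y)$ determines the cell except with probability $O(1/N)$.

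With probability $1-\eta$, draw $y_1,\dots,y_n$ uniformly subject to $\sum y_i=y\bmod N$. Otherwise draw them uniformly without constraint. Use $y_i$ as the next $\log_2N$ binary digits of $u_i$, and draw all later digits uniformly.

The new coupling has uniform marginals and is simple. The joint law of $(\mathbf s,c)$ is unchanged. Given $(\mathbf s,c)$, any $n-1$ of the $y_i$ are jointly uniform, so no $m_\alpha$ with $\alpha\in\mathcal P$ changes, and the coupling is good. For small cells, large $N$ and small $\eta$, the value of $D_1$ is small.

**Making $D_2$ small.** We make $c$ nearly a function of $\mathbf s$, and then repair (7). Let $\mathcal P_\ell$ consist of the $\alpha\in\mathcal P$ with all $\alpha_i<2^\ell$. The other $m_\alpha$, $\alpha\in\mathcal P$, vanish and will remain zero, and $\lambda_i(k)=0$ for $k\ge2^\ell$. All auxiliary functions chosen below take finitely many values. There are two cases.

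*Case A: for some $i$, finitely many linear conditions force $\beta_i(v,v)=0$.* Renumber so that $i=1$.

*Case B: otherwise.* Then any finite set of linear conditions is satisfied by a product function $e$ with $\beta(e,e)>0$. Indeed, if $\beta_2(v,v)\ge0$ for all $v$, a function of $s_2$ will do. If not, fix $v_2$ with $\beta_2(v_2,v_2)<0$. Choose $v_1$ with $\beta_1(v_1,v_1)\ne0$ so that both $v_1(s_1)$ and $v_1(s_1)v_2(s_2)$ satisfy the conditions. One of these two has $\beta(e,e)>0$.

In Case B we can therefore choose successively product functions $e_\alpha$, $\alpha\in\mathcal P_\ell$, with $\beta(e_\alpha,e_\alpha)=1$ and $\int e_\alpha=\int e_\alpha s_j=0$, which are $\perp$ to one another and to all $m_{\alpha'}$, $\alpha'\in\mathcal P_\ell$.

In both cases, fix a small $\eta$ and write $p_c=\eta p_c+q_c$. For each cell $b=b_1\times b'$, where $b_1$ is its first factor, and for each pair $c\ne c'$, perform the following step in turn. Let $S\subset b_1$ be the set where the current $q_c$ and $q_{c'}$ are both positive; on $b$ they depend on $s_1$ only. For $H\subset S$ put
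$$d=(q_c+q_{c'})(1_H-\vartheta)\ \text{ on }S\times b',\qquad\vartheta=\frac{q_c}{q_c+q_{c'}},$$
and $d=0$ elsewhere. Add $d$ to $q_c$ and subtract it from $q_{c'}$. Both stay non-negative, and at each point of $b$ one of them is now zero. Zeros are never destroyed, so at the end exactly one $q_c$ is non-zero at each point.

By Dvoretzky et al. (1951), for $0\le\vartheta\le1$ and finitely many integrable functions $w$ on $S$, there is a measurable $H$ with $\int_Hw=\int_S\vartheta w$ for each of them. So $d$ can be made to satisfy any finite set of linear conditions. We require:

- $\int d=\int d\,s_j=0$ for all $j$;
- $d$ is $\perp$ to all earlier $d$, to the original $m_\alpha$, $\alpha\in\mathcal P_\ell$, and in Case B to the $e_\alpha$;
- $\beta(d,d)=0$ in Case A, which is possible because $d$ is a function of $s_1$ times $1_{b'}$;
- $|\beta(d,d)|\le\tau$ in Case B.

Each step adds $(w_\alpha(c)-w_\alpha(c'))\,d$ to $m_\alpha$. By orthogonality, the matrix $\beta(m_\alpha,m_{\alpha'})$ changes in total by a *symmetric* matrix $\mathbf G$. In Case A we have $\mathbf G=0$, so (7) still holds. In Case B we have $\mathbf G=O(\tau)$, since the number of steps is fixed in advance.

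To repair Case B, take a small $\delta\in(0,1)$. Put $\lambda_i'(k)=\lambda_i(k)+\delta$ for $0<k<2^\ell$, and leave the other values unchanged. The diagonal matrix $\Delta$ with entries $\prod_i\lambda'_i(\alpha_i)-\prod_i\lambda_i(\alpha_i)$, $\alpha\in\mathcal P_\ell$, is $O(\delta)$, and these entries are at least $\delta^n$. For $\tau$ small relative to $\delta^n$, the matrix $\Delta-\mathbf G$ is positive definite, and its symmetric square root $\mathbf V$ is $O(\sqrt\delta)$. Add to $p_c$ the function
$$2^{-n\ell}\sum_{\alpha,\alpha'\in\mathcal P_\ell}w_\alpha(c)\,V_{\alpha\alpha'}\,e_{\alpha'}(\mathbf s).$$
It sums to zero over $c$ and integrates to zero over $\mathbf s$. For small $\delta$, the reserved part $\eta p_c$ keeps all probabilities positive. This adds $\sum_{\alpha'}V_{\alpha\alpha'}e_{\alpha'}$ to $m_\alpha$, and hence $\mathbf V^2=\Delta-\mathbf G$ to the matrix. So (7) holds with $\lambda'$ in place of $\lambda$.

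In both cases we obtain a good simple coupling. The masses of the sets cell $\times$ cube change by at most $O(\sqrt\delta)$, and $\mathbf s$ determines $c$ except with probability at most $\eta+O(\sqrt\delta)$. Taking first $\ell$ large, then $\eta$, $\delta$ and $\tau$ small in this order, makes $D_2$ small. ∎

## Proof of Proposition 2

As in Sprekeler et al. (2014), we use eigenfunctions that are products over the sources. The operator $Qv=E[v(\mathbf s(t-1))\mid\mathbf s(t)]$ is self-adjoint on $L^2(\mu)$. The orthonormal Hermite products $H_\alpha$ form an eigenbasis, with eigenvalues $\prod_i\rho_i^{\alpha_i}$. These are distinct by Assumption 1.

Let $V_i$ be the closed subspace of functions of $z_i$. Conditioning on $\mathbf s(t)$ is the same as conditioning on $\mathbf z(t)$, so Assumption 3 gives $QV_i\subset V_i$. Hence $V_i$ is spanned by the $H_\alpha$ it contains. Let $J_i$ be the set of $j$ with $\alpha_j>0$ for some $H_\alpha\in V_i$. It is non-empty, and $z_i$ is a function of the sources in $J_i$.

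If $H_\alpha\in V_i$ and $\alpha_j>0$, then $H_\alpha^2\in V_i$ and $E[H_\alpha^2(s_j^2-1)]=2\alpha_j\ne0$. Therefore $s_j^2-1\in V_i$. Since the $z_i(t)$ are independent, the $n$ sets $J_i$ are disjoint, and so each is a singleton $\{j\}$. Finally, $s_j=E[s_j\mid\mathbf z]=E[s_j\mid z_i]$, which gives invertibility. ∎

## Proof of Theorem 4

After smooth coordinate-wise transformations we may assume that $\mu$ is Gaussian, so the $\xi_i$ are analytic. Let $K$ be the density of $(\mathbf s(1),\dots,\mathbf s(T))$ with respect to $\mu^{\otimes T}$. Choose a trigonometric polynomial $K'$ with $\|K-K'\|_1\le\eta$. It is a finite sum of products of bounded analytic functions of single time points. Let $\Phi$ contain these functions and the $\xi_i$. Take a channel with $\|\pi-1\|_1\le\eta$, and define $\mathbf g$ and $\mathbf h$ as in the proof of Theorem 1. That proof gives the law of $\mathbf z(t)$ and, for small $\eta$, the hiding property.

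Enlarge the selection so that one time $t_0$ is complete and every other time misses exactly one output. Its density is $\mathcal LK$, where $\mathcal L$ composes with $\mathbf g$ at every time and integrates out the missing outputs. Let $\mathcal L'$ do the same, but apply $\pi$ in place of composition with $\mathbf g$ at the times $t\ne t_0$.

Both operators are contractions in $L^1$, and (2) gives $\mathcal LK'=\mathcal L'K'$. Replacing $\pi$ by $1$ at one time after another gives $\|\mathcal L'K-1\|_1\le(T-1)\eta$. Hence $\|\mathcal LK-1\|_1\le(T+1)\eta$, which is below $\varepsilon$ for small $\eta$. ∎
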